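# High-Accuracy Per-Relay Power Minimization over Orthogonal Subchannels in Expected Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $M$ source-destination pairs share $N$ single-antenna amplify-and-forward relays, that each pair has its own subchannel, and that the channels are perfectly known. Ramezani-Kebrya *et al.* minimize the largest relay power under signal-to-noise ratio (SNR) targets by a sequence of semidefinite programs, at a reported worst-case cost of $O((M+N)^2M^2N^2)$. We give a randomized algorithm that, on every feasible instance, meets all targets and certifies that its power is within a factor $1+\varepsilon$ of the optimum. It uses $(M+N)^2\min(M,N)^{\omega-2}\,\mathrm{polylog}((M+N)/\varepsilon)$ expected operations in exact real arithmetic, where $\omega$ is any achievable exponent of matrix multiplication. The bound does not depend on the channel gains or the targets. For $M=\Theta(N)$, it lowers the exponent from $6$ to $\omega<2.372$. We also reduce dense linear inequalities with a bounded solution to the relay problem, so a smaller exponent would carry over to them. The same operation count holds for approximately maximizing the minimum SNR under per-relay budgets.**

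***Index Terms*—Computational complexity, expander decomposition, Lagrange duality, per-relay power, relay beamforming.**

## I. Introduction

Distributed relays can strengthen a weak connection by forwarding their observations coherently. In a multi-channel network, the same relays serve many source-destination (S-D) pairs at once. Separate subchannels remove the interference between pairs. The pairs nevertheless remain coupled, because each relay draws on one power supply for all subchannels.

Ramezani-Kebrya, Dong, Liang, Boudreau and Casselman [1] studied how to minimize the largest relay power in such a network, given an SNR target for each pair. They proved strong duality and wrote the dual as a semidefinite program (SDP). When some dual variables vanish, their method solves further SDPs to recover the remaining beam vectors.

We ask how much computation this problem needs. With $M$ pairs and $N$ relays, it has $MN$ unknown weights but only $n=M+N$ constraints. We show that a high-accuracy solution costs no more than polylogarithmically many products of $n\times n$ matrices.

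### A. Contributions

Throughout, we assume single-antenna nodes, orthogonal subchannels and perfect channel knowledge. We count operations in exact real arithmetic and write $k=\min(M,N)$.

- We solve every feasible instance to relative accuracy $\varepsilon$ in $\tilde O(n^2k^{\omega-2})$ expected operations (Theorem 1). Up to logarithms, this replaces the factor $M^2N^2$ in [1] by $k^{\omega-2}$. The SNR constraints hold without any tolerance, and vanishing dual variables need no separate treatment.
- We reduce the high-accuracy solution of $q$ dense linear inequalities in $d$ variables, with bounded data and a bounded solution, to a relay problem with $M=2d$ and $N=q+d$ (Theorem 2). A smaller exponent for $M=\Theta(N)$ would therefore also apply to dense linear feasibility.
- We obtain the bound of Theorem 1 for the max-min SNR problem (Corollary 1).

These results are asymptotic. The logarithmic factors are large, and we make no claim about finite precision or practical speed.

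### B. Related Work

Jing and Jafarkhani [2] solved the single-pair problem under individual power limits. Nguyen and Nguyen [3] treated several pairs by a dual subgradient method. The algorithm in [1] also covers vanishing dual variables, and it has the best complexity bound that we know to have been stated for this problem. Its reported cost is $O(n^2MN^2)$ for one SDP and $O(n^2M^2N^2)$ in the worst case, with the number of solver iterations treated as a constant.

General optimization methods give stronger baselines. For $M=\Theta(N)$, our estimates are as follows, with logarithmic factors omitted. They are not used in the proofs.

| Method | Operations |
|---|---|
| Sequence of SDPs [1] | $n^6$ |
| General second-order cone solver [4], with $\Theta(MN)$ variables | $n^{2\omega}$ or more |
| Cutting planes [5] on the $N$ relay multipliers | $n^3$ |
| Short-step interior-point method, with low-rank Newton solves | $n^{\omega+1/2}$ |
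| Theorem 1 | $n^\omega$ |

Even for a *linear* program with $n$ constraints and $n^2$ sparse columns, the method of Lee and Sidford [6] takes $n^{2.5}$ operations. One may take $\omega<2.372$ [7], and a recent preprint announces that every $\omega>9/4$ is achievable [8]. For very unbalanced networks, general methods can be faster than ours. For example, cutting planes take about $MN^2+N^3$ operations, which is better when $M\gg N^{4-\omega}$.

The closest work in technique is that of Jiang, Kyng and Zöcklein [9]. They solve linear programs with $n$ *variables* by long interior-point steps. Each step uses one matrix inversion and $\tilde O(n^2)$ cheap random updates in an $\ell_1$ ball. We adopt this plan. Their theorem does not give our bound, since we have up to $\Theta(n^2)$ variables in nonlinear constraints. Our main task is to handle these variables with only $\tilde O(n)$ coordinates.

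Several other ideas are borrowed. We sample matrix entries and maintain iterates as in Carmon, Jin, Sidford and Tian [10], whose work builds on [11]. We use the expander decomposition of [12]. Nearly balanced two-variable forms on expanders were studied for generalized flow in [13]. Our centrality condition is of the one-sided type in [14], and our initialization adapts the exponential prices of online load balancing [15].

### C. Organization and Notations

Section II states the problem. Section III gives the algorithm and its complexity, Section IV treats the max-min SNR problem, and Section V concludes. The longer proofs are in the appendices.

*Notation:* We fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied, and hence inverted, in $O(d^\omega)$ operations. Real arithmetic, comparisons, square roots, exponentials, logarithms and uniform random draws have unit cost. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. Inequalities between arrays are entrywise, $\odot$ is the entrywise product, and $\mathbf e_j$ is a unit vector. Auxiliary symbols in a proof are local to that proof.

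## II. System Model and Problem Formulation

### A. System Model

The model is that of [1]. Source $m$ transmits with power $P_0$ and reaches relay $i$ through the channel $h_{m,i}$. The relay applies the weight $w_{m,i}$ and reaches destination $m$ through $g_{m,i}$. There are no direct links. The noises are independent, with variance $\sigma_r^2>0$ at the relays and $\sigma_d^2>0$ at the destinations. The SNR of pair $m$ and the power of relay $i$ are

$$
\mathrm{SNR}_m=\frac{P_0\left|\sum_i g_{m,i}h_{m,i}w_{m,i}\right|^2}{\sigma_r^2\sum_i|g_{m,i}w_{m,i}|^2+\sigma_d^2},
\qquad
P_i=\sum_m\left(P_0|h_{m,i}|^2+\sigma_r^2\right)|w_{m,i}|^2 .
$$

### B. Problem Formulation

Given targets $\gamma_m>0$, the problem is

$$
P^o=\min_{\mathbf w}\ \max_i P_i\quad\text{subject to}\quad \mathrm{SNR}_m\ge\gamma_m,\quad m=1,\dots,M. \tag{1}
$$

We regard the pairs and relays as the $n$ *nodes* of a bipartite graph. Its *links* are the $e=(m,i)$ with $h_eg_e\ne0$. Whenever $e$ appears together with $m$ or $i$, these are its endpoints. Define

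$$
a_e=\frac{P_0|h_e|^2}{\sigma_r^2},\qquad b_e=\frac{|g_e|^2}{\sigma_d^2(1+a_e)}.
$$

## III. Minimizing the Largest Relay Power

*Theorem 1:* Let $0<\varepsilon\le1$, and suppose that (1) is feasible. Algorithm 1 returns weights that satisfy every SNR constraint and have $\max_iP_i\le(1+\varepsilon)P^o$. Its expected number of operations is

$$
O\!\left((M+N)^2\min(M,N)^{\omega-2}\log^{c}\frac{M+N}{\varepsilon}\right),
$$

where $c$ is an absolute constant. The bound is uniform over channels, noise levels and targets.

We begin with feasibility and a change of variables. For $\beta_m>0$ and real $\xi_e$, let

$$
r_m(\boldsymbol\xi)=\sum_i a_e(2\xi_e-\xi_e^2)-\gamma_m,\qquad p_e=\frac{\beta_ma_e\xi_e^2}{b_e}.
$$

Call $(\boldsymbol\beta,\boldsymbol\xi)$ *admissible* if $\beta_mr_m(\boldsymbol\xi)\ge1$ for all $m$.

*Proposition 1:* If $(\boldsymbol\beta,\boldsymbol\xi)$ is admissible, then the weights

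$$
w_e=\frac{\sigma_d\sqrt{P_0\beta_m}}{\sigma_r^2}\,\xi_e\,\frac{h_e^*}{g_e}, \tag{2}
$$

with zero weights off the links, are feasible for (1) and have $P_i=\sum_mp_e$. Conversely, any feasible weights yield, in $O(MN)$ operations, an admissible point with no larger relay powers. In particular, (1) is feasible if and only if $\gamma_m<\sum_ia_e$ for all $m$.

*Proof:* See Appendix A.

The necessity of this condition is [1, Proposition 1].

### A. A Dual Measure of the Gap

Given a power level $U$, define the slacks $s_i=U-P_i$ and $s_m=\beta_mr_m(\boldsymbol\xi)-1$. Let $\boldsymbol\ell=(\boldsymbol\lambda,\boldsymbol\alpha)>0$ hold the multipliers of the relays and the pairs. We use three linear forms in $\boldsymbol\ell$:

$$
\begin{aligned}
H_m(\boldsymbol\ell)&=\textstyle\sum_i\lambda_ip_e-\alpha_m\beta_mr_m(\boldsymbol\xi),\\
\rho_e(\boldsymbol\ell)&=\beta_ma_e\left(\xi_e\lambda_i/b_e-(1-\xi_e)\alpha_m\right),\\
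D_e(\boldsymbol\ell)&=\beta_ma_e\left(\lambda_i/b_e+\alpha_m\right).
\end{aligned}
$$

Put $\mathcal R_m=\sum_i\rho_e^2/D_e$ and $\mathcal R=\sum_m\mathcal R_m$. By definition,

$$
\mathbf s^T\boldsymbol\ell=U\sum_i\lambda_i-\sum_m\alpha_m-\sum_mH_m. \tag{3}
$$

Replacing $\boldsymbol\xi$ by $\boldsymbol\xi-\boldsymbol\Delta$ lowers $H_m$ by $\sum_i(2\Delta_e\rho_e-\Delta_e^2D_e)$. Hence $H_m-\mathcal R_m$ is the minimum of $H_m$ over $\boldsymbol\xi$, and it is proportional to $\beta_m$. For $\tau_m<1$, the same expansion shows that the move

$$
U'=U-\zeta,\qquad \beta_m'=(1-\tau_m)\beta_m,\qquad \xi_e'=\xi_e-\frac{\Delta_e}{1-\tau_m} \tag{4}
$$

gives slacks $\mathbf s'$ that satisfy, for every $\boldsymbol\ell$,

$$
\mathbf s'^T\boldsymbol\ell=\mathbf s^T\boldsymbol\ell-\zeta\sum_i\lambda_i+\sum_m\tau_mH_m+\sum_e\Big(2\Delta_e\rho_e-\frac{\Delta_e^2D_e}{1-\tau_m}\Big). \tag{5}
$$

A *state* is a tuple $(U,\boldsymbol\beta,\boldsymbol\xi,\boldsymbol\ell)$ with $\boldsymbol\beta>0$, $0\le\boldsymbol\xi\le1$, $\mathbf s\ge0$, $\boldsymbol\ell>0$ and $\sum_i\lambda_i=1$. Its *gap* is

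$$
\mathcal G(\boldsymbol\ell)=\mathbf s^T\boldsymbol\ell+\mathcal R(\boldsymbol\ell)+\sum_m|H_m(\boldsymbol\ell)|.
$$

*Proposition 2:* Every state satisfies $0\le U-P^o\le4\mathcal G$.

*Proof:* See Appendix B.

A state thus certifies its own accuracy, and the certificate can be checked in $O(MN)$ operations.

### B. Computing the Beam Vectors

Call a state *$\mu$-interior* if $s_v\ell_v\ge\mu>0$ at every node $v$. The next lemma supplies a starting point.

*Lemma 1:* If (1) is feasible, then $O(MN\log n)$ operations give a number $\mu\le8nP^o$ and a $\mu$-interior state with $\mathcal G\le9(1+2\ln 2n)\,n\mu$.

*Proof:* See Appendix C.

The main step lowers the power level by a constant fraction of the new gap, up to an error $O(n\mu)$, while keeping the state interior. Let $C_0=574$.

*Proposition 3:* Suppose that a $\mu$-interior state has $\mathcal G\le Kn\mu$, where $K\ge2$. In $n^2k^{\omega-2}\,\mathrm{poly}(K,\log(nU/\mu))$ expected operations, one can find a $\mu$-interior state whose level $U'$ and gap $\mathcal G'$ satisfy

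$$
\mathcal G'\le C_0\,(U-U'+C_0n\mu). \tag{6}
$$

*Proof:* See Appendices D and E.

Set $K_0=\max\{8C_0^2,\,36(1+2\ln2n)\}$ and $K=4C_0K_0$.

**Algorithm 1** Solving (1) to relative accuracy $\varepsilon$

1. Test feasibility by Proposition 1.
2. Obtain $\mu$ and a state from Lemma 1.
3. While $\mathcal G>\varepsilon U/8$, replace the state by that of Proposition 3, and then multiply $\mu$ by $(8C_0+1)/(8C_0+2)$.
4. Return the weights (2).

### C. Complexity Analysis

*Proof of Theorem 1:* Write $\Gamma=U-P^o$. We claim that at each loop test the state is $\mu$-interior, with

$$
\Gamma\le K_0n\mu,\qquad \mathcal G\le Kn\mu.
$$

Initially this follows from Lemma 1 and Proposition 2. After a step, Proposition 2 and (6) give $\Gamma'\le4C_0(\Gamma-\Gamma'+C_0n\mu)$. Since $K_0\ge8C_0^2$,

$$
\Gamma'\le\frac{4C_0}{4C_0+1}(K_0+C_0)n\mu\le\frac{8C_0+1}{8C_0+2}K_0n\mu=K_0n\mu'.
$$

Also $\mathcal G'\le C_0(K_0+C_0)n\mu\le Kn\mu'$. This proves the claim.

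While the loop continues, $P^o\le U<8Kn\mu/\varepsilon$. As $\mu$ starts at no more than $8nP^o$, there are $O(\log(n/\varepsilon))$ steps. In each of them $K=O(\log n)$ and $\log(nU/\mu)=O(\log(n/\varepsilon))$, so Proposition 3 gives the stated cost. At termination, $P^o\ge U-4\mathcal G\ge(1-\varepsilon/2)U$. Hence $\max_iP_i\le U\le(1+\varepsilon)P^o$. ∎

The next result shows that the relay problem contains dense linear feasibility.

*Theorem 2:* Let $\mathbf C\in[-\frac12,\frac12]^{q\times d}$ and $\mathbf f\in[-1,1]^q$, and suppose that $\mathbf C\mathbf x\le\mathbf f$ has a solution in $[-1,1]^d$. For $0<\eta\le\frac12$, one can build a feasible instance of (1), with $M=2d$ and $N=q+d$, that has the following property. Any feasible weights with $\max_iP_i\le(1+\eta^2)P^o$ yield a vector $\hat{\mathbf x}$ with $\mathbf C\hat{\mathbf x}\le\mathbf f+O(d\eta)\mathbf 1$. Both transformations take $O(MN)$ operations.

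*Proof:* See Appendix F.

Theorem 2 is a reduction, not an unconditional lower bound. It shows that an $\tilde O(n^{c'})$ algorithm for (1), with $c'\ge2$, would solve such $n\times n$ systems to high accuracy with the same exponent.

## IV. Maximizing the Smallest SNR

Let $\gamma^o$ be the largest value of $\min_m\mathrm{SNR}_m$ subject to $P_i\le\bar P$ for all $i$, where $\bar P>0$. As in [1], we use bisection. We add a starting interval whose relative width does not depend on the channels.

*Corollary 1:* Suppose that every pair has a link, and let $0<\varepsilon\le1$. In $\tilde O(n^2k^{\omega-2})$ expected operations, one can find weights within the budgets that have $\min_m\mathrm{SNR}_m\ge\gamma^o/(1+\varepsilon)^2$.

*Proof:* Serving each pair through its best relay with power $\bar P/M$ achieves

$$
\gamma_-=\min_m\max_i\frac{a_eb_e\bar P/M}{1+b_e\bar P/M}.
$$

If link $e$ uses power $p_e\le\bar P$, the Cauchy–Schwarz inequality gives

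$$
\mathrm{SNR}_m\le\frac{(\sum_i\sqrt{a_eb_ep_e})^2}{1+\sum_ib_ep_e}\le N\sum_i\frac{a_eb_e\bar P}{1+b_e\bar P}.
$$

Thus $\gamma_-\le\gamma^o\le MN^2\gamma_-$.

Run Algorithm 1 with a common target $\gamma$. If the instance is infeasible, or the returned power exceeds $(1+\varepsilon)\bar P$, then $\gamma>\gamma^o$. Otherwise, dividing the weights by $\sqrt{1+\varepsilon}$ meets the budgets and leaves every SNR at least $\gamma/(1+\varepsilon)$. After $O(\log(n/\varepsilon))$ bisections, the ends of the interval are within a factor $1+\varepsilon$. ∎

## V. Conclusions

With orthogonal subchannels and perfect channel knowledge, min-max relay power can be computed to high accuracy in $\tilde O((M+N)^2\min(M,N)^{\omega-2})$ expected real operations. The same holds for max-min SNR. When the numbers of pairs and relays are comparable, any smaller exponent would carry over to dense linear feasibility. The best complexity for very unbalanced networks is left open.

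## Appendix A: Proof of Proposition 1

Substituting (2) gives the stated powers and

$$
\mathrm{SNR}_m=\frac{\beta_m(\sum_ia_e\xi_e)^2}{1+\beta_m\sum_ia_e\xi_e^2}.
$$

By admissibility, the denominator is at most $\beta_m(2\sum_ia_e\xi_e-\gamma_m)\le\beta_m(\sum_ia_e\xi_e)^2/\gamma_m$. So the target is met.

Conversely, given feasible weights, put

$$
x_e=\frac{\sigma_r}{\sigma_d}|g_ew_e|,\qquad \sqrt{\beta_m}=\frac1{\gamma_m}\sum_i\sqrt{a_e}\,x_e,\qquad \xi_e=\frac{x_e}{\sqrt{\beta_ma_e}}.
$$

The link powers are unchanged, and $\sum_ia_e\xi_e=\gamma_m$. By the triangle inequality and the SNR constraint,

$$
\beta_mr_m=\frac{(\sum_i\sqrt{a_e}\,x_e)^2}{\gamma_m}-\sum_ix_e^2\ge1.
$$

The feasibility condition follows from $\max_{\boldsymbol\xi}r_m=\sum_ia_e-\gamma_m$. ∎

## Appendix B: Proof of Proposition 2

Proposition 1 gives $U\ge P^o$. Let $(\boldsymbol\beta^o,\boldsymbol\xi^o)$ be optimal. For each pair, define an intermediate point as follows.

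- If $\beta_m^o\le\beta_m$, take $\beta_m'=(\beta_m+\beta_m^o)/2$ and $\xi_e'=(\beta_m\xi_e+\beta_m^o\xi_e^o)/(2\beta_m')$.
- Otherwise, take $1/\beta_m'=(1/\beta_m+1/\beta_m^o)/2$ and $\xi_e'=(\xi_e+\xi_e^o)/2$.

In both cases $\frac12\le\beta_m'/\beta_m\le2$, and concavity of $r_m$ gives $\beta_m'r_m(\boldsymbol\xi')\ge1$. Convexity of $(x,y)\mapsto x^2/y$ gives $p_e'\le(p_e+p_e^o)/2$. The minimum property of $H_m-\mathcal R_m$ and (3) now yield

$$
\begin{aligned}
\frac{U+P^o}{2}\ge\sum_e\lambda_ip_e'
&\ge\sum_m\alpha_m+\sum_m\frac{\beta_m'}{\beta_m}(H_m-\mathcal R_m)\\
&\ge U-\mathbf s^T\boldsymbol\ell-\sum_m|H_m|-2\mathcal R\ \ge\ U-2\mathcal G.\qquad∎
\end{aligned}
$$

## Appendix C: Proof of Lemma 1

Let $\bar\alpha_m$ solve $\sum_ia_eb_e\alpha/(1+b_e\alpha)=\gamma_m$. At $\boldsymbol\lambda=\mathbf 1$ and $\alpha_m=\bar\alpha_m$, the minimum of $H_m$ over $\boldsymbol\xi$ is zero. Every admissible point therefore has $\sum_ip_e\ge\bar\alpha_m$, and so $\bar\alpha_m\le NP^o$.

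Let $\varphi(t)=t/2$ for $t\le1$ and $\varphi(t)=1-1/(2t)$ otherwise. Then $\varphi(t/2)\le t/(1+t)\le\varphi(2t)$. Hence the root $\hat\alpha_m$ of $\sum_ia_e\varphi(b_e\alpha)=\gamma_m$ is within a factor two of $\bar\alpha_m$. It is found by sorting the $b_e$, a binary search and one quadratic equation. With $S=4n\max_m\hat\alpha_m$, we have $2n\bar\alpha_m\le S\le8nNP^o$.

Start from $\boldsymbol\lambda=\mathbf 1$ and process the pairs in turn. For pair $m$, set

$$
\xi_e=\frac{b_eS}{\lambda_i+b_eS},\qquad \beta_m=\frac2{r_m(\boldsymbol\xi)},
$$

and then multiply each linked $\lambda_i$ by $1+p_e/S$.

Suppose that $\|\boldsymbol\lambda\|_1\le2n$ before this step. Then $S/\lambda_i\ge\bar\alpha_m$, so $\sum_ia_e\xi_e\ge\gamma_m$ and $r_m\ge\sum_ia_e\xi_e(1-\xi_e)>0$. It follows that

$$
\sum_i\lambda_ip_e=\beta_mS\sum_ia_e\xi_e(1-\xi_e)\le2S.
$$

Thus $p_e\le2S$, and $\|\boldsymbol\lambda\|_1$ grows by at most $2$. By induction, it never exceeds $N+2M\le2n$. Since $\ln(1+t)\ge t/2$ on $[0,2]$, the final powers satisfy $P_i\le2S\ln2n$.

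Set $U=S(1+2\ln2n)$ and $\alpha_m=S$. Then $s_v\ell_v\ge S$ for all $v$, while $\mathbf s^T\boldsymbol\ell\le3nU$ and $\sum_m|H_m|\le4nU$. Each $\rho_e$ was zero when its pair was processed, and the prices have only risen since. Hence $0\le\rho_e\le\beta_ma_e\xi_e\lambda_i/b_e$. This gives $\rho_e^2/D_e\le\lambda_ip_e$ and $\mathcal R\le2nU$.

Therefore $\mathcal G\le9nU$. Divide $\boldsymbol\ell$ by $\|\boldsymbol\lambda\|_1$ and take $\mu=S/\|\boldsymbol\lambda\|_1\le8nP^o$. ∎

## Appendix D: A Decomposition of the Links

Here and in Appendix E, the state is that of Proposition 3. The notation $\tilde O$ now hides polynomials in $K$ and $\log(nU/\mu)$.

Write a new multiplier vector as $\boldsymbol\ell\odot\mathbf x$. Keeping the same symbols, we rescale by

$$
s_v\leftarrow\frac{s_v\ell_v}{\mu},\quad
H_m(\mathbf x)\leftarrow\frac{H_m(\boldsymbol\ell\odot\mathbf x)}{\mu},\quad
\rho_e(\mathbf x)\leftarrow\frac{\rho_e(\boldsymbol\ell\odot\mathbf x)}{\sqrt{\mu D_e(\boldsymbol\ell)}},\quad
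D_e(\mathbf x)\leftarrow\frac{D_e(\boldsymbol\ell\odot\mathbf x)}{D_e(\boldsymbol\ell)}.
$$

We also multiply $\Delta_e$ by $\sqrt{D_e(\boldsymbol\ell)/\mu}$ and divide $\zeta$ by $\mu$. Identity (5) is preserved, with $\sum_i\lambda_i$ replaced by $\boldsymbol\lambda^T\mathbf x:=\sum_i\lambda_ix_i$. Now $\mathbf s\ge\mathbf 1$, $\mathcal G(\mathbf 1)\le Kn$, and

$$
\rho_e(\mathbf x)=\kappa_{e,i}x_i-\kappa_{e,m}x_m,\qquad D_e(\mathbf x)=\theta_ex_i+(1-\theta_e)x_m.
$$

Here $\kappa_{e,v}\ge0$, $0<\theta_e<1$ and $\kappa_{e,i}^2\le\lambda_ip_e/\mu\le U/\mu$.

*Lemma 2:* There is $\Lambda=\tilde O(1)$, with $\Lambda\ge\max(K,10^4)$, for which the following holds. With probability at least $0.99$, in $\tilde O(n^2k^{\omega-2})$ operations, one can compute

- a partition of the links into *soft* and *stiff* links,
- node weights $\boldsymbol\nu\ge\mathbf 1$, and
- a linear map $\mathbf y(\mathbf x)$ with at most $\Lambda n$ coordinates, among them $y_v^\circ=\nu_vx_v$ for every node $v$,

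with these properties.

**(a)** $\sum_{e\text{ soft}}(\kappa_{e,i}^2+\kappa_{e,m}^2)\le\Lambda n$.

**(b)** On stiff links, $\rho_e(\mathbf x)=\sum_jB_{ej}y_j(\mathbf x)$. The matrix $\mathbf B$ has at most four nonzeros per row, and its columns have squared norm at most $3$.

**(c)** For all $\mathbf x>0$, $\boldsymbol\nu^T\mathbf x\le\Lambda\big(\mathbf 1^T\mathbf x+\sum_{e\text{ stiff}}\rho_e(\mathbf x)^2/D_e(\mathbf x)\big)$.

**(d)** Given $\mathbf r$ with $\|\mathbf r\|_\infty\le1$, one can compute within the same cost a vector $\boldsymbol\Delta$ such that, for all $\mathbf x>0$,

$$
\Big|\sum_e\Delta_e\rho_e(\mathbf x)-\mathbf r^T\mathbf y(\mathbf x)\Big|+\sum_e\Delta_e^2D_e(\mathbf x)\le\Lambda\boldsymbol\nu^T\mathbf x.
$$

**(e)** The matrix of $\mathbf y$ is the sum of a matrix with one nonzero per row and a matrix of rank $\tilde O(k)$ given in factored form.

*Proof:* We use [12, Theorem 1.2]. Given $\phi$ and a graph with $E$ edges, it partitions the nodes in time $O(E\log^4E/\phi)$. With high probability, $O(\phi E\log^3E)$ edges join different parts, and every part has conductance at least $\phi$. Volumes are measured by degrees in the input graph.

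We run it on $\tilde O(1)$ disjoint copies and keep the copy with the fewest cut edges. This makes the failure probability small enough for a union bound over our $\tilde O(1)$ calls. Fix $\phi$ with $1/\phi=\tilde O(1)$ so that at most half of the edges are cut. Choose an integer $\Theta=\tilde O(1)$ with $n^2\sum_{j\ge\Theta}(1-\phi^2/4)^j\le1$, and put $\delta_0=1/(200\Theta)$.

*1) Partition.* When both coefficients of $\rho_e$ are positive, write

$$
\rho_e(\mathbf x)=\sqrt{c_e}\,(\mathrm e^{\delta_e}x_i-\mathrm e^{-\delta_e}x_m).
$$

Declare $e$ soft if a coefficient vanishes or $|\delta_e|>\delta_0$. Such a link has $|\rho_e(\mathbf 1)|\ge\delta_0\max_v\kappa_{e,v}$, so these links contribute at most $2Kn/\delta_0^2$ to (a). Of the remaining links, declare soft those with $c_e<1/n$. They contribute $O(n)$.

Divide the rest into $\tilde O(1)$ classes $c\le c_e<2c$. Within a class, repeat two operations until no link remains.

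1. While a node has positive degree below $1/c$, remove its links and declare them soft.
2. Apply the decomposition. Each part containing a link becomes a *piece*. Remove its internal links and declare them stiff.

The first operation affects each node at most once, and so contributes at most $5n$ per class. This proves (a). Each node lies in $\tilde O(1)$ pieces. Every piece meets the smaller side of the graph, so there are $\tilde O(k)$ pieces.

*2) Potentials on a piece.* Fix a piece with node set $V$ and unweighted Laplacian $\mathbf L$. Let $d_v\ge1/c$ be the degrees in the graph to which the decomposition was applied. Put $\boldsymbol\pi=\mathbf d/\|\mathbf d\|_1$ and $\mathbf W=\mathbf I-\frac12\mathrm{diag}(\mathbf d)^{-1}\mathbf L$. Cheeger's inequality gives, for all $\mathbf f$,

$$
\mathbf f^T\mathbf L\mathbf f\ge\frac{\phi^2}{2}\sum_vd_v(f_v-\boldsymbol\pi^T\mathbf f)^2. \tag{D.1}
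$$

So the nontrivial eigenvalues of the reversible stochastic matrix $\mathbf W$ lie in $[0,1-\phi^2/4]$. Since $\pi_v\ge n^{-2}$, we have $|\mathbf W^j-\mathbf 1\boldsymbol\pi^T|\le n^2(1-\phi^2/4)^j\mathbf 1\boldsymbol\pi^T$. Define

$$
\mathbf G=\frac12\sum_{j\ge0}(\mathbf W^j-\mathbf 1\boldsymbol\pi^T),\qquad
\mathbf T=\frac{\sum_{j<\Theta}\mathbf W^j+(\Theta+1)\mathbf 1\boldsymbol\pi^T}{2\Theta+1}.
$$

Then $|\mathbf G|\le2\Theta\mathbf T$, where $\mathbf T$ is stochastic and $\mathbf d^T\mathbf T=\mathbf d^T$. Therefore $\boldsymbol\psi=\mathbf T(1/d_v)_v$ satisfies

$$
\psi_v\le c,\qquad \mathbf d^T\boldsymbol\psi=|V|. \tag{D.2}
$$

The *potential* of a vector $\mathbf q$ is $\mathbf u=\mathbf G\,\mathrm{diag}(\mathbf d)^{-1}\mathbf q$. It solves $\mathbf L\mathbf u=\mathbf q-\boldsymbol\pi\mathbf 1^T\mathbf q$ with $\boldsymbol\pi^T\mathbf u=0$. The piece is bipartite, so $\mathbf L+\boldsymbol\pi\boldsymbol\pi^T$ is a positive diagonal matrix plus a matrix of rank $O(k)$. The Woodbury identity thus computes a potential in $O(|V|k^{\omega-1})$ operations.

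*3) Rebalancing.* Let $\mathbf u$ be the potential of $q_i=\sum_{e\ni i}\delta_e$, $q_m=-\sum_{e\ni m}\delta_e$, with sums over the piece. Then $\|\mathbf u\|_\infty\le2\Theta\delta_0=0.01$. The numbers $\delta_e'=\delta_e-u_i+u_m$ satisfy $|\delta_e'|\le0.03$ and sum to zero at every node. With $\tilde x_v=\mathrm e^{2u_v}x_v$,

$$
\rho_e(\mathbf x)=\varsigma_e\sqrt c\,(\mathrm e^{\delta_e'}\tilde x_i-\mathrm e^{-\delta_e'}\tilde x_m),\qquad 0.96\le\varsigma_e^2\le2.1,
$$

where $\varsigma_e=\sqrt{c_e/c}\;\mathrm e^{-u_i-u_m}$.

Put $f_v=\sqrt{\tilde x_v}$. Factor $\rho_e$ as a difference of squares and use $D_e\le\max(x_i,x_m)$. Summing over the piece gives

$$
\begin{aligned}
\sum_e\frac{\rho_e^2}{D_e}
&\ge\frac c2\sum_e(\mathrm e^{\delta_e'/2}f_i-\mathrm e^{-\delta_e'/2}f_m)^2\\
&=\frac c2\Big(\mathbf f^T\mathbf L\mathbf f+\sum_e\big[(\mathrm e^{\delta_e'}-1)\tilde x_i+(\mathrm e^{-\delta_e'}-1)\tilde x_m\big]\Big)\\
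&\ge\frac c2\mathbf f^T\mathbf L\mathbf f+\frac c6\sum_e\delta_e'^2(\tilde x_i+\tilde x_m).
\end{aligned} \tag{D.3}
$$

The last step uses $\mathrm e^t-1\ge t+t^2/3$ for $|t|\le0.03$. The linear terms cancel at each node.

*4) The coordinates.* For a stiff link, let $t_e=\psi_i+\psi_m+c\delta_e'^2$, evaluated in its piece. Set $\nu_v=1+\sum_{e\ni v}t_e$, summing over all stiff links at $v$. In addition to the $y_v^\circ$, introduce for each piece and each of its nodes the coordinate

$$
y_v=\sqrt{cd_v}\,(\tilde x_v-\boldsymbol\pi^T\tilde{\mathbf x}).
$$

There is one mean per piece, so (e) holds. Moreover,

$$
\rho_e(\mathbf x)=\varsigma_e\Big(\frac{y_i}{\sqrt{d_i}}-\frac{y_m}{\sqrt{d_m}}\Big)+o_{e,i}x_i+o_{e,m}x_m,\qquad o_{e,v}^2\le3c\delta_e'^2\le3t_e. \tag{D.4}
$$

Substituting $x_v=y_v^\circ/\nu_v$ proves (b).

For (c), put $\bar f=\boldsymbol\pi^T\mathbf f$ and $F=\sum_vd_v(f_v-\bar f)^2$. By (D.2) and $cd_v\ge1$,

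$$
\sum_e(\psi_i+\psi_m)(\tilde x_i+\tilde x_m)\le4|V|\bar f^2+4cF\le8\sum_v\tilde x_v+12cF.
$$

Together with (D.1) and (D.3), this bounds $\sum_et_e(x_i+x_m)$ by $O(\sum_vx_v+\phi^{-2}\sum_e\rho_e^2/D_e)$ on the piece. Summing over the pieces proves (c).

For (d), let $r_v$ be the entries of $\mathbf r$ belonging to the piece. Let $\mathbf u'$ be the potential of $(\sqrt{d_v}\,r_v)_v$, and set $\Delta_e=(u_i'-u_m')/\varsigma_e$. Then

$$
\sum_e\Delta_e\varsigma_e\sqrt c\,(\tilde x_i-\tilde x_m)=\sqrt c\,\tilde{\mathbf x}^T\mathbf L\mathbf u'=\sum_vr_vy_v.
$$

Jensen's inequality gives $u_v'^2\le4\Theta^2\psi_v$. Hence $\Delta_e^2\le9\Theta^2t_e$ and $|\Delta_eo_{e,v}|\le6\Theta t_e$. The coordinates $y_v^\circ$ contribute at most $\boldsymbol\nu^T\mathbf x$ to $|\mathbf r^T\mathbf y|$. Take $\Delta_e=0$ on soft links. By (D.4), the left side of (d) is at most $(1+6\Theta+9\Theta^2)\boldsymbol\nu^T\mathbf x$. ∎

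## Appendix E: Proof of Proposition 3

Two learners play a game. The first looks for multipliers with a small gap, treating the coordinates of Lemma 2 as independent. The second enforces the linear relations between these coordinates. The average play gives the new multipliers, and the average loss gives the move (4).

*1) Lifting.* Let $\mathbf A\mathbf x=(\mathbf x,\mathbf y(\mathbf x),(H_m(\mathbf x))_m)\in\mathbb R^J$, where $J\le3\Lambda n$. Write a general point of $\mathbb R^J$ as $\mathbf z=(\mathbf x,\mathbf y,\mathbf h)$, and put $\mathbf z^0=\mathbf A\mathbf 1$.

Extend $\mathbf B$ to all links and define $\rho_e(\mathbf z)=\mathbf B_e\mathbf z$. Stiff links read the $\mathbf y$-block, while soft links read the $\mathbf x$-block, as does $D_e(\mathbf z)$. Then $\|\mathbf B\|_F^2\le4\Lambda n$. Property (d) with $\mathbf r=\mathrm{sgn}\,\mathbf y(\mathbf 1)$, followed by (c), gives $\|\mathbf y(\mathbf 1)\|_1\le\Lambda^2(K+1)n+Kn$. Set

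$$
R=\Lambda^4n,\qquad \epsilon_0=\frac1{200\Lambda},\qquad \epsilon_1=\frac{22}{\Lambda^3}.
$$

Then $n+J+\mathbf s^T\mathbf 1+\|\mathbf z^0\|_1+\|\mathbf B\|_F^2\le R/2$ and $(1+\Lambda)\epsilon_1\le\epsilon_0$.

Let $\mathbf Q$ be the orthogonal projector whose kernel is $\{\mathbf A\mathbf x:\boldsymbol\lambda^T\mathbf x=0\}$. The relay coefficients of the $H_m$ form an $M\times N$ block. With (e), this shows that $\mathbf A$ is a matrix with one nonzero per row, containing the identity block, plus a factored matrix of rank $\tilde O(k)$. So $\mathbf A^T\mathbf A$ is positive diagonal plus rank $\tilde O(k)$. The Woodbury identity, with a rank-one correction for $\boldsymbol\lambda$, gives all entries of $\mathbf Q$ in $\tilde O(n^2k^{\omega-2})$ operations.

*2) Truncated link costs.* Call a soft link *large* if one of its coefficients exceeds $1$, and *small* otherwise. Let $\chi_j=1+\sum_{e\text{ not large}}B_{ej}^2$. Then $\chi_j\le R$, and $\chi_j\le4$ in the $\mathbf y$-block. Define

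$$
I_e=\begin{cases}
\mathbb R,&e\text{ stiff},\\
[-\sqrt R,\sqrt R],&e\text{ large},\\
[-R\kappa_{e,m}/\chi_m,\ R\kappa_{e,i}/\chi_i],&e\text{ small},
\end{cases}
\qquad
f_e(\mathbf z)=\max_{u\in I_e}\big(2u\rho_e(\mathbf z)-u^2D_e(\mathbf z)\big).
$$

The function $f_e$ is convex on $\mathbf x>0$. Its maximizer $u$ is the point of $I_e$ nearest to $\rho_e/D_e$, so $u^2D_e\le f_e\le\rho_e^2/D_e$.

*3) The game.* The actions of the first learner are $\mathbf 0$, the vectors $\mathbf e_j$ in the $\mathbf x$-block, and the vectors $\pm\mathbf e_j$ in the other blocks. The actions of the second are all the $\pm\mathbf e_j$. Each learner starts with unit weights. On receiving a loss estimate $\hat{\mathbf g}$, it multiplies the weight of each action $\mathbf v$ by $\exp(-\eta\hat{\mathbf g}^T\mathbf v)$. For a large absolute constant $C$, we use

$$
\eta=\frac{n}{CK^2R^3},\qquad T=\Big\lceil\frac{R\ln R}{\eta n}\Big\rceil=\tilde O(n^2)
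$$

as the step size and the number of rounds. A bar, or $\mathrm{avg}$, denotes an average over the rounds.

In round $t$, let $\mathbf z_t'$ and $\boldsymbol\pi_t$ be $R$ times the weighted mean actions of the two learners. Put $\mathbf z_t=\mathbf z^0/K+\mathbf z_t'$, so that $\mathbf x_t\ge\mathbf 1/K$. Let $u_{t,e}$ be the maximizer in $f_e(\mathbf z_t)$. Define vectors $\mathbf c_t$ and $\mathbf l_{t,e}$ by

$$
\begin{aligned}
\mathbf c_t^T\mathbf z&=\mathbf s^T\mathbf x-2\sum_v\frac{x_v}{x_{t,v}}-\epsilon_0\sum_vy_v^\circ+\frac14\mathrm{sgn}(\mathbf h_t)^T\mathbf h,\\
\mathbf l_{t,e}^T\mathbf z&=\frac18\big(2u_{t,e}\rho_e(\mathbf z)-u_{t,e}^2D_e(\mathbf z)\big).
\end{aligned}
$$

The first learner's loss is $\mathbf g_t=\mathbf c_t+\mathbf Q\boldsymbol\pi_t+\sum_e\mathbf l_{t,e}$. The second learner's loss is $-\mathbf Q(\mathbf z_t-\mathbf z^0)$.

*4) Sparse estimates.* Let $\vartheta_{t,j}$ be the first learner's total normalized weight on $\pm\mathbf e_j$. Put

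$$
\sigma_{t,j}=1+s_j+|z_j^0|+R\vartheta_{t,j},
$$

with $s_j=0$ outside the $\mathbf x$-block. These numbers sum to at most $2R$, and they dominate $|z_{t,j}|$ and $|z_{t,j}-z_j^0|$.

Each estimate below draws one term of a sum and divides it by its probability. Any unused probability yields zero. The estimates are therefore conditionally unbiased.

- For $\mathbf c_t$, draw coordinate $j$ with probability $\sigma_{t,j}/(2R)$. The estimate has entries at most $4KR$ in absolute value.
- For $\mathbf Q\mathbf b$, suppose that $\sigma_j\ge|b_j|$ and $\sum_j\sigma_j\le2R$. Draw the term $Q_{j'j}b_j\mathbf e_{j'}$ with probability $\sigma_j(Q_{j'j}^2+1/J)/(4R)$. This is possible because the columns of $\mathbf Q$ have norm at most one. Each entry of the estimate is bounded by $2R\sqrt J\le R^2$ and has second moment at most $8R^2$. For $\mathbf b=\mathbf z_t-\mathbf z^0$, use $\sigma_{t,j}$. For $\mathbf b=\boldsymbol\pi_t$, use $R$ times the second learner's normalized weight on $\pm\mathbf e_j$.
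- For $\sum_e\mathbf l_{t,e}$, draw link $e$ with probability

$$
q_{t,e}=\frac1{4R}\Big(\frac1n+\|\mathbf B_e\|^2+\sum_j\frac{\sigma_{t,j}B_{ej}^2}{\chi_j}\Big),
$$

where the last sum is omitted for large links. These probabilities sum to at most one. Call the drawn link $e_t$ and the estimate $\hat{\mathbf l}_t$.

We claim that

$$
u_{t,e}^2\le128K^2R^2q_{t,e}. \tag{E.1}
$$

For a stiff link, $u_{t,e}^2\le4K^2\sum_jB_{ej}^2\sigma_{t,j}^2\le8K^2R\sum_jB_{ej}^2\sigma_{t,j}$, and $\chi_j\le4$. For a large link, $u_{t,e}^2\le R\le4R^2q_{t,e}$. For a small link, let $v=i$ if $u_{t,e}\ge0$ and $v=m$ otherwise. Then $u_{t,e}^2\le(K\kappa_{e,v}x_{t,v})(R\kappa_{e,v}/\chi_v)\le4KR^2q_{t,e}$. This proves (E.1).

By (E.1) and $\|\mathbf B_e\|^2\le4Rq_{t,e}$, the entries of $\hat{\mathbf l}_t$ are $O(K^2R^2)$. Since $R\vartheta_{t,v}\le x_{t,v}$, we also have

$$
R\sum_j\vartheta_{t,j}\mathbb E_t\hat l_{t,j}^2
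\le\sum_e\frac{Ru_{t,e}^2\|\mathbf B_e\|^2+u_{t,e}^4D_e(\mathbf z_t)}{q_{t,e}}
=O(K^2R^2)\sum_ef_e(\mathbf z_t),
$$

where $\mathbb E_t$ is the expectation given the past. Let $\hat{\mathbf g}_t$ be the first learner's full estimate, and put $V_t=R\sum_j\vartheta_{t,j}\mathbb E_t\hat g_{t,j}^2$. For large $C$,

$$
\eta\|\hat{\mathbf g}_t\|_\infty\le1,\qquad \eta V_t\le n+\frac1{16}\sum_ef_e(\mathbf z_t). \tag{E.2}
$$

The second learner satisfies the same bounds without the last sum.

Each round reads and changes $O(1)$ weights. We keep the weights in binary sum trees and precompute the fixed distributions in $\tilde O(n^2)$ operations. A round then costs $\tilde O(1)$. To obtain $\bar{\mathbf z}$ and $\bar{\boldsymbol\pi}$, we store prefix sums of the reciprocal total weight and update an action's running sum only when its weight changes. The whole game costs $\tilde O(n^2)$.

*5) Regret.* Let $Z_t$ be the first learner's total weight. Since $\mathrm e^{-x}\le1-x+x^2$ for $|x|\le1$,

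$$
\mathbb E_tZ_{t+1}\le Z_t\exp\!\Big(-\frac\eta R(\mathbf g_t^T\mathbf z_t'-\eta V_t)\Big).
$$

Apply Markov's inequality to the resulting supermartingale, and bound $Z_{T+1}$ below by the weight of one action. As $100Z_1\le R$, with probability at least $0.99$,

$$
\mathrm{avg}(\mathbf g_t^T\mathbf z_t'-\eta V_t)\le R\min_{\mathbf v}\mathrm{avg}(\hat{\mathbf g}_t^T\mathbf v)+n. \tag{E.3}
$$

The same argument applies to the second learner.

Next we use Freedman's inequality [16]. For $T$ martingale differences bounded by $b$, with conditional variances at most $\sigma^2$, the average exceeds $d$ in absolute value with probability at most $2\exp(-Td^2/(2\sigma^2+2bd))$. By a union bound, for large $C$ the following hold together with probability at least $0.99$.

- The averaged estimates of $\mathbf c_t+\mathbf Q\boldsymbol\pi_t$ and of $\mathbf Q(\mathbf z_t-\mathbf z^0)$ have entrywise error at most $n/R$. Here $b$ and $\sigma^2$ are $O(K^2R^2)$.
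- Every link has $\frac1T\sum_{t:e_t=e}1/q_{t,e}\le2$. Here $b$ and $\sigma^2$ are at most $4Rn$.

Assume all these events. Define

$$
\mathbf g=\bar{\mathbf c}+\mathbf Q\bar{\boldsymbol\pi}+\mathrm{avg}\,\hat{\mathbf l}_t,\qquad
\zeta=-\bar{\boldsymbol\pi}^T\mathbf Q\mathbf z^0,
$$

$$
\iota=\|\mathbf Q(\bar{\mathbf z}-\mathbf z^0)\|_\infty,\qquad
\iota'=-\min_{\mathbf v}\mathbf g^T\mathbf v\ge0,\qquad
\Psi=\mathbf s^T\bar{\mathbf x}+\frac14\|\bar{\mathbf h}\|_1+\frac1{16}\sum_ef_e(\bar{\mathbf z}),
$$

where $\mathbf v$ ranges over the first learner's actions. The second learner's regret bound gives $\mathrm{avg}\,\boldsymbol\pi_t^T\mathbf Q(\mathbf z_t-\mathbf z^0)\ge R\iota-3n$. For the first learner,

$$
\begin{aligned}
\mathbf g_t^T\mathbf z_t&=\mathbf s^T\mathbf x_t-2n-\epsilon_0\sum_vy_{t,v}^\circ+\frac14\|\mathbf h_t\|_1+\frac18\sum_ef_e(\mathbf z_t)+\boldsymbol\pi_t^T\mathbf Q\mathbf z_t,\\
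\mathbf g_t^T\mathbf z^0&\le Kn+\boldsymbol\pi_t^T\mathbf Q\mathbf z^0.
\end{aligned}
$$

Insert these in (E.3), whose right side is at most $2n-R\iota'$. With (E.2) and convexity, we obtain

$$
\Psi-\epsilon_0\sum_v\bar y_v^\circ+R\iota+R\iota'\le(1-1/K)\zeta+9n. \tag{E.4}
$$

The sampled links define

$$
\Delta_e^{(1)}=\frac1{8T}\sum_{t:e_t=e}\frac{u_{t,e}}{q_{t,e}},\qquad
E_e=\frac1{8T}\sum_{t:e_t=e}\frac{u_{t,e}^2}{q_{t,e}}.
$$

Then $\mathrm{avg}\,\hat{\mathbf l}_t^T\mathbf z=\sum_e(2\Delta_e^{(1)}\rho_e(\mathbf z)-E_eD_e(\mathbf z))$. The Cauchy–Schwarz inequality gives $E_e\ge4(\Delta_e^{(1)})^2$. Consequently $\mathbf g^T\mathbf z^0\le\mathcal G(\mathbf 1)-\zeta\le Kn-\zeta$. Also $\mathbf g^T\mathbf z^0\ge-\iota'\|\mathbf z^0\|_1$. Hence $\zeta\le Kn+R\iota'/2$, and (E.4) implies

$$
\Psi-\epsilon_0\sum_v\bar y_v^\circ+R\iota+\frac{R\iota'}2\le10Kn. \tag{E.5}
$$

*6) The new multipliers.* Since $\|\bar{\mathbf z}\|_1\le2R$, (E.5) gives $\iota\le3\epsilon_0$. The point $\bar{\mathbf z}-\mathbf Q(\bar{\mathbf z}-\mathbf z^0)$ equals $\mathbf A\mathbf x^+$ for some $\mathbf x^+$ with $\boldsymbol\lambda^T\mathbf x^+=1$. It differs from $\bar{\mathbf z}$ by at most $3\epsilon_0$ in each entry, so $\bar{\mathbf x}/2\le\mathbf x^+\le3\bar{\mathbf x}/2$. For any set $\mathcal S$ of links,

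$$
\sum_{e\in\mathcal S}\frac{\rho_e(\mathbf x^+)^2}{D_e(\mathbf x^+)}
\le4\sum_{e\in\mathcal S}\frac{\rho_e(\bar{\mathbf z})^2}{D_e(\bar{\mathbf z})}+144K\epsilon_0^2\|\mathbf B\|_F^2
\le4\sum_{e\in\mathcal S}\frac{\rho_e(\bar{\mathbf z})^2}{D_e(\bar{\mathbf z})}+n. \tag{E.6}
$$

Stiff links are not truncated. Therefore (E.6) and (c) give

$$
\epsilon_0\sum_v\bar y_v^\circ\le\epsilon_0\Lambda(66\Psi+n)+3\epsilon_0^2n\le\Psi/2+n.
$$

Substituting in (E.5) and (E.4), and using $K\ge2$ and $\Psi\ge0$, we get

$$
\Psi\le22Kn,\qquad \iota'\le\epsilon_1,\qquad \Psi\le2(\zeta+20n). \tag{E.7}
$$

We now show that no truncation is active at $\bar{\mathbf z}$. A truncated large link would have $f_e\ge R/K>16\Psi$, which is impossible.

Consider a small link joining $v$ to $v'$. If $\bar x_{v'}\ge\bar x_v$ or $2\kappa_{e,v'}\bar x_{v'}\ge\kappa_{e,v}\bar x_v$, then $\kappa_{e,v}^2\bar x_v\le2\bar x_{v'}$. Otherwise $D_e\le\bar x_v$ and $|\rho_e|\ge\kappa_{e,v}\bar x_v/2$. In that case $u=\frac12\kappa_{e,v}\,\mathrm{sgn}\,\rho_e$ lies in $I_e$ and shows that $f_e\ge\kappa_{e,v}^2\bar x_v/4$.

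The links at $v$ lead to distinct nodes, so summing gives

$$
\chi_v\bar x_v\le2\cdot\mathbf 1^T\bar{\mathbf x}+4\sum_ef_e(\bar{\mathbf z})\le64\Psi\le R/K.
$$

As $D_e(\bar{\mathbf z})\ge1/K$, this puts $\rho_e/D_e$ in $I_e$ for every small link. Thus $f_e(\bar{\mathbf z})=\rho_e(\bar{\mathbf z})^2/D_e(\bar{\mathbf z})$ on all links. Now (E.6) gives

$$
\mathcal G(\mathbf x^+)\le64\Psi+2n. \tag{E.8}
$$

*7) The new primal point.* By (E.7), the blocks of $\mathbf g$ satisfy $\mathbf g_x\ge-\epsilon_1\mathbf 1$, $\|\mathbf g_y\|_\infty\le\epsilon_1$ and $\|\mathbf g_h\|_\infty\le\epsilon_1$. Put

$$
\boldsymbol\tau=\bar{\mathbf c}_h-\mathbf g_h=-(\mathbf Q\bar{\boldsymbol\pi})_h,
$$

so that $|\tau_m|\le\frac12$. Apply (d) to $\mathbf r=-\mathbf g_y/\epsilon_1$, and multiply its output by $\epsilon_1/2$ to obtain $\boldsymbol\Delta^{(2)}$. For all $\mathbf x>0$,

$$
\sum_e\big(2\Delta_e^{(2)}\rho_e-4(\Delta_e^{(2)})^2D_e\big)\ge-\mathbf g_y^T\mathbf y(\mathbf x)-\epsilon_1\Lambda\boldsymbol\nu^T\mathbf x. \tag{E.9}
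$$

The definition of $\mathbf Q$ gives $\bar{\boldsymbol\pi}^T\mathbf Q\mathbf A\mathbf x=-\zeta\boldsymbol\lambda^T\mathbf x$. Expanding $\mathbf g^T\mathbf A\mathbf x$ therefore yields

$$
\begin{aligned}
&\mathbf s^T\mathbf x-\zeta\boldsymbol\lambda^T\mathbf x+\sum_m\tau_mH_m+\sum_e\big(2\Delta_e^{(1)}\rho_e-E_eD_e\big)\\
&\qquad=\mathbf g_x^T\mathbf x+\mathbf g_y^T\mathbf y(\mathbf x)+\epsilon_0\boldsymbol\nu^T\mathbf x+2\sum_vx_v\,\mathrm{avg}\frac1{x_{t,v}}.
\end{aligned} \tag{E.10}
$$

Make the move (4) with $\zeta$, $\boldsymbol\tau$ and $\boldsymbol\Delta=\boldsymbol\Delta^{(1)}+\boldsymbol\Delta^{(2)}$. These quantities depend only on $\bar{\boldsymbol\pi}$ and the sampled links, so they are computed within the stated cost. We have $\Delta_e^2/(1-\tau_m)\le E_e+4(\Delta_e^{(2)})^2$. Hence (5), (E.9), (E.10) and Jensen's inequality give

$$
\mathbf s'^T\mathbf x\ge2\sum_v\frac{x_v}{\bar x_v}+\big(\epsilon_0-(1+\Lambda)\epsilon_1\big)\boldsymbol\nu^T\mathbf x\ge\sum_v\frac{x_v}{x_v^+}.
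$$

This holds for all $\mathbf x>0$, so $s_v'x_v^+\ge1$ for every $v$. Finally, clip each $\xi_e'$ to $[0,1]$, which can only increase the slacks. With the multipliers $\boldsymbol\ell\odot\mathbf x^+$, we have a $\mu$-interior state.

*8) The new gap.* Evaluate all forms at $\mathbf x^+$, and let $F_m=H_m-\mathcal R_m$. Then $\sum_m|F_m|\le\mathcal G(\mathbf x^+)$. At the new primal point, $F_m'=(1-\tau_m)F_m$. Applying (3) to both points gives

$$
\mathbf s'^T\mathbf x^++\mathcal R'=\mathbf s^T\mathbf x^++\mathcal R+\sum_m\tau_mF_m-\zeta\le\tfrac32\mathcal G(\mathbf x^+)-\zeta.
$$

Also $\sum_m|H_m'|\le\mathcal R'+\frac32\mathcal G(\mathbf x^+)$. By (E.7) and (E.8),

$$
\mathcal G'\le\tfrac92\mathcal G(\mathbf x^+)-2\zeta\le574\,\zeta+11529\,n\le C_0(\zeta+C_0n).
$$

Undoing the scaling gives (6).

An attempt succeeds with probability at least $0.9$. We abandon it if it exceeds its operation bound or meets an undefined operation. Otherwise we check the conclusion of Proposition 3 directly, in $O(MN)$ operations. Repeating until the check passes takes $O(1)$ attempts in expectation. ∎

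## Appendix F: Proof of Theorem 2

Let $\varphi(\beta)=(\sqrt\beta-\sqrt{\beta-1})^2$. This function is convex and decreasing on $[1,\infty)$.

Create a relay for each row $i$, a relay for each column $j$, and two pairs $(j,+)$ and $(j,-)$ for each column. Pair $(j,\pm)$ has target $q\eta^{-4}$ and the following links.

- Its link to column relay $j$ has $a_e=1$ and $b_e=2\varphi(2)$.
- Its link to row relay $i$ has $a_e=\eta^{-4}$ and $a_e/b_e=(1\pm C_{ij})/(4d+2\eta f_i)$.

All other channels are zero. Any positive $a_e$ and $b_e$ can be realized by a choice of channels.

For one pair, write $\xi_0$ for the variable of its column link and $\xi_i$ for the others. Admissibility reads

$$
\frac1\beta\le1-(1-\xi_0)^2-\eta^{-4}\sum_i(1-\xi_i)^2.
$$

It implies $\beta\ge1$, $|1-\xi_i|\le\eta^2$ and $\beta\xi_0^2\ge\varphi(\beta)$. Conversely, every $\beta\ge1$ is admissible with $\xi_i=1$ and $\xi_0=1-\sqrt{1-1/\beta}$, and then $\beta\xi_0^2=\varphi(\beta)$.

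Given a solution $\mathbf x\in[-1,1]^d$, make this choice with $\beta_{j,\pm}=2\pm\eta x_j$. Row relay $i$ then uses power

$$
\frac{4d+2\eta(\mathbf C\mathbf x)_i}{4d+2\eta f_i}\le1.
$$

Each column relay uses $1+O(\eta^2)$, because the first-order terms cancel. Hence $P^o\le1+O(\eta^2)$.

Now take weights as in the theorem and convert them by Proposition 1. All relay powers are at most $1+O(\eta^2)$. At column relay $j$, the tangent to $\varphi$ at $2$ gives $\beta_{j,+}+\beta_{j,-}\ge4-O(\eta^2)$. Put $\hat x_j=(\beta_{j,+}-\beta_{j,-})/(2\eta)$. Row relay $i$ gives

$$
(1-\eta^2)^2\Big(\sum_j(\beta_{j,+}+\beta_{j,-})+2\eta(\mathbf C\hat{\mathbf x})_i\Big)\le(4d+2\eta f_i)(1+O(\eta^2)).
$$

Therefore $(\mathbf C\hat{\mathbf x})_i\le f_i+O(d\eta)$. ∎
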